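\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\OPT}{\mathit{OPT}_{k}}

\begin{document}
\title{An elementary proof for differentially private clustering\\ with large additive error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives an elementary proof that any approximation algorithm for
Euclidean $k$-median can be made differentially private, losing a factor
$1+\epsilon$ and a polynomial additive term. Earlier proofs combine a private
clustering procedure with the dimension reduction theorem of Makarychev,
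Makarychev and Razenshteyn. We replace the former by noisy counting on a fixed
grid, and the latter by the variance identity and the Cauchy--Schwarz inequality.
\end{abstract}

\section{Clustering in low dimensions}

This note concerns the approximation factor attainable for Euclidean $k$-median
under differential privacy. Ghazi, Kumar and Manurangsi \cite{GKM20} showed that
every non-private factor can be nearly matched if a polynomial additive error is
allowed. Nguyen \cite{Ngu20} gave a short derivation of such a result from the
private constant-factor algorithm of \cite{KS18}. Later approaches use net trees
(for $k$-means) \cite{CGKM21} or a private version of the Mettu--Plaxton
algorithm \cite{DHS24}. All of them first reduce the dimension by the theorem of
\cite{MMR19}, whose proof needs a robust Kirszbraun theorem and a theorem on
everywhere sparse subgraphs of random graphs. We prove Nguyen's theorem without
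invoking any result about clustering. We take for granted only the Laplace and
Gaussian mechanisms and their composition, the $\chi^{2}$ tail bound, and the
basic guarantee of stochastic subgradient descent.

\begin{defn}
For a finite multiset $X$ and a set $S$ of centers in Euclidean space, write
\[
\cost(X,S)=\sum_{x\in X}\dist(x,S),\qquad \dist(x,S)=\min_{c\in S}\|x-c\|.
\]
The input to the $k$-median problem is a multiset $D$ of $n\ge2$ points in the
unit ball $B$ of $\mathbb{R}^{d}$, and $\OPT$ is the least value of $\cost(D,S)$
over sets $S$ of at most $k$ centers. Two inputs are neighbors if they differ by
replacing one point. An algorithm $M$ is $(\epsilon_{p},\delta_{p})$-private if
$\Pr[M(D)\in E]\le e^{\epsilon_{p}}\Pr[M(D')\in E]+\delta_{p}$ for all neighbors
$D,D'$ and all events $E$.
\end{defn}

We work in the usual ranges $0<\epsilon\le1/4$, $0<\epsilon_{p}\le1$ and
$0<\delta_{p}\le1/2$.

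In low dimensions, the algorithms above search privately for a small set of
points that represents the data. This search can be skipped: \emph{every} dataset
with roughly the right number of points in each dyadic cube has roughly the right
clustering costs. The reason is the exponential grid of \cite{HM04}, which also
underlies \cite{Ngu20}. Here it appears only in the analysis. In the plane, noisy
dyadic counts were previously turned into a $k$-median coreset in \cite{GHK+23},
by means of the sparse recovery method of \cite{IP11}.

Fix a half-open cube $K\subset\mathbb{R}^{m}$ of diameter $\Lambda$, and let
$\ell=\lceil\log_{2}n\rceil$. A \emph{cell} is a dyadic subcube of $K$ of depth
at most $\ell$.

\begin{claim}\label{clm:cells}
Let $X$ and $X'$ each consist of $n$ points of $K$, and suppose that their counts
differ by at most $\Delta$ in every cell. Then, with $N=k\ell(20/\epsilon)^{m}$,
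every set $S\subset\mathbb{R}^{m}$ of at most $k$ centers satisfies
\[
\cost(X',S)\le(1+\epsilon)\cost(X,S)+\Lambda(1+N\Delta).
\]
\end{claim}

\begin{proof}
Starting from $K$, split a cell $Q$ into its $2^{m}$ children whenever its depth
is less than $\ell$ and $\diam Q>\epsilon\dist(Q,S)$. A split cell of side $s$
lies in the ball of radius $2s\sqrt{m}/\epsilon$ around some center. A ball of
radius $r$ has volume at most $(r\sqrt{2\pi e/m})^{m}\le(5r/\sqrt{m})^{m}$, so at
most $k(10/\epsilon)^{m}$ cells are split at each depth. We therefore end with a
partition of $K$ into at most $N$ cells.

Inside each of them, match as many points of $X$ to points of $X'$ as possible.
By the stopping rule, a matched pair satisfies
$\|x-x'\|\le\epsilon\dist(x,S)+\Lambda/n$. At most $N\Delta$ points remain on
each side. Match them arbitrarily, at distance at most $\Lambda$ per pair. Now
sum $\dist(x',S)\le\dist(x,S)+\|x-x'\|$ over all pairs.
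\end{proof}

Such an $X'$ can be generated privately from noisy counts on a binary tree. We
use a variant of the private measure mechanism of \cite{HVZ23}.

\begin{cor}\label{cor:low}
There is an $(\epsilon_{p},0)$-private algorithm, running in time
$\mathrm{poly}(n,m)$, that maps $n$ points $X$ in $K$ to $n$ points $X'$ in $K$
with the following guarantee. For any $\beta\in(0,1)$, with probability at least
$1-\beta$, all sets $S$ of at most $k$ centers satisfy
\[
\cost(X',S)\le(1+\epsilon)\cost(X,S)+A\quad\text{and}\quad
\cost(X,S)\le(1+\epsilon)\cost(X',S)+A,
\]
where $A=\Lambda k(1/\epsilon)^{O(m)}\log^{4}(n/\beta)/\epsilon_{p}$.
\end{cor}

\begin{proof}
Place $n$ tokens in the box $K$. In each of $L=m\ell$ rounds, halve all boxes,
using the coordinates in cyclic order so that every cell occurs as a box. If a box
with halves $Q_{0},Q_{1}$ holds $t>0$ tokens, add Laplace noise of scale
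$2L/\epsilon_{p}$ to $|X\cap Q_{0}|$ and round to the nearest element of
$\{0,\ldots,t\}$. Send that many tokens to $Q_{0}$ and the others to $Q_{1}$. At
the end, each token contributes the center of its box to $X'$. Only boxes with
tokens are processed, at most $n$ per round.

A round counts the points in disjoint boxes determined by the earlier rounds. It
thus has $\ell_{1}$ sensitivity $2$ and is $(\epsilon_{p}/L,0)$-private. Privacy
follows by composition.

With probability at least $1-\beta$, all of the at most $nL$ noise values have
magnitude at most $\tau=(2L/\epsilon_{p})\ln(nL/\beta)$. Consider a box with
$t\ge0$ tokens whose halves contain $n_{0}$ and $n_{1}$ points of $X$. Without
noise, the halves would receive $\min(t,n_{0})$ and $\max(t-n_{0},0)$ tokens.
These numbers are within $|t-n_{0}-n_{1}|$ of $n_{0}$ and $n_{1}$, respectively.
Hence the largest difference between tokens and points in a box grows by at most
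$\tau+1$ per round. Apply Claim~\ref{clm:cells} in both directions with
$\Delta=L(\tau+1)$.
\end{proof}

\section{Clustering in high dimensions}

We now prove Theorem 4 of \cite{Ngu20}, with $\sqrt{d\log(1/\delta_{p})}$ in place
of its factor $d\log(1/\delta_{p})$. As there, $\alpha$ is treated as a constant.

\begin{thm}\label{thm:main}
Given a non-private $\alpha$-approximation algorithm for $k$-median in
$\mathbb{R}^{d}$, there is an $(\epsilon_{p},\delta_{p})$-private algorithm for
data in $B$ that, with probability at least $1-1/k$, returns $k$ centers of cost
at most
\[
(\alpha+O(\epsilon))\OPT+(k/\epsilon)^{O(\log(1/\epsilon)/\epsilon^{2})}
\log^{4}n\cdot\frac{\sqrt{d\log(1/\delta_{p})}}{\epsilon_{p}}.
\]
It takes time $\mathrm{poly}(n,d,k,1/\epsilon)$ plus one call to the given
algorithm on $n$ points.
\end{thm}

As in \cite{BDLMZ17,GKM20,Ngu20}, we project, cluster, and then choose centers in
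the original space. Let $\eta=(\epsilon/k)^{12}$ and
$m=\lceil8\epsilon^{-2}\ln(2/\eta)\rceil=O(\epsilon^{-2}\log(k/\epsilon))$.

\begin{enumerate}
\item Draw an $m\times d$ matrix $G$ with independent $\mathcal{N}(0,1/m)$
entries, and let $X=GD$. (If $m\ge d$, reset $m=d$ and let $G$ be the identity.)
\item Let $R$ be the Frobenius norm of $G$ and $K=[-2R,2R)^{m}$. Compute $X'$ from
$X$ by Corollary~\ref{cor:low}, with privacy parameter $\epsilon_{p}/2$.
\item Apply the non-private algorithm to $X'$ to get centers
$Y=\{y_{1},\ldots,y_{k}\}$ in $\mathbb{R}^{m}$. (Pad its input with zeros to
dimension $d$ and drop the extra coordinates of its output.)
\item Let $P_{j}$ consist of the points $p\in D$ for which $y_{j}$ is nearest to
$Gp$, breaking ties by index. Privately minimize the convex function
$F(c_{1},\ldots,c_{k})=\sum_{j}\sum_{p\in P_{j}}\|p-c_{j}\|$ over $B^{k}$ by noisy
subgradient descent, and output the result.
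\end{enumerate}

The main point is that a partition which is cheap after step 1 was also cheap
before it. This is due to \cite{MMR19}; see \cite{CW22} for an approach to
dimension reduction through coresets. We give a direct proof. From \cite{MMR19} we
keep two devices: moving exceptional points to their optimal centers, and allowing
an error of $\epsilon\OPT/k$ per cluster. We then lift each center to an explicit
weighted mean. The weights are regularized inverse distances, as in Weiszfeld's
iteration \cite{Wei37}. The identity used to analyze them is familiar from
$k$-means and from proofs of Kirszbraun's theorem.

Fix an optimal set $O$ of centers for $D$. We may take $O\subset B$, since
projecting a center onto $B$ does not increase its distance to any data point.
Write $\lambda=(1-2\epsilon)^{-2}$, so that $\lambda=1+O(\epsilon)$ and
$\lambda\le4$.

\begin{claim}\label{clm:lift}
With probability at least $1-1/(5k)$, we have
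$\cost(GD,GO)\le(1+2\epsilon)\OPT$, and for all partitions $P_{1},\ldots,P_{k}$ of
$D$ and all $y_{1},\ldots,y_{k}\in\mathbb{R}^{m}$,
\begin{equation}\label{eq:lift}
\sum_{j}\min_{c\in B}\sum_{p\in P_{j}}\|p-c\|
\le\lambda\sum_{j}\sum_{p\in P_{j}}\|Gp-y_{j}\|+10\epsilon\OPT.
\end{equation}
\end{claim}

\begin{proof}
The claim is immediate if $G$ is the identity, so let $G$ be Gaussian. Call a
vector $v$ \emph{distorted} if $\bigl|\|Gv\|-\|v\|\bigr|>\epsilon\|v\|$. By the
tail bound $\Pr[|\chi_{m}^{2}/m-1|>\epsilon]\le2e^{-m\epsilon^{2}/8}$, a fixed
vector is distorted with probability at most $\eta$. Call a point $p$ \emph{safe}
if no vector $p-o$ with $o\in O$ is distorted. For $p,q\in D$, let $o_{p}$ be a
center in $O$ nearest to $p$, let $r_{p}=\|p-o_{p}\|$, and let $b_{pq}\in\{0,1\}$
indicate that $p-q$ is distorted. Consider three events:
\begin{enumerate}
\item[(a)] every point of $O$ is safe;
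\item[(b)] $\sum_{p\in D\text{ unsafe}}\bigl(r_{p}+\|G(p-o_{p})\|\bigr)\le\epsilon\OPT$;
\item[(c)] $\sum_{p,q\in D}b_{pq}r_{p}r_{q}\le(\epsilon^{4}\OPT/k)^{2}$.
\end{enumerate}
A point is unsafe with probability at most $k\eta$, and
$\mathbb{E}\|G(p-o_{p})\|^{2}=r_{p}^{2}$. So by Cauchy--Schwarz, the sum in (b) has
mean at most $2\sqrt{k\eta}\,\OPT$. The sum in (c) has mean at most
$\eta\OPT^{2}$. By Markov's inequality, all three events hold except with
probability
$k^{2}\eta+2\sqrt{k\eta}/\epsilon+k^{2}\eta/\epsilon^{8}\le1/(5k)$. Assume that
they hold. The rest of the proof is deterministic.

Safe points contribute at most $(1+\epsilon)\OPT$ to $\cost(GD,GO)$ and unsafe
points at most $\epsilon\OPT$. This is the first assertion.

For the second, move each unsafe $p$ to $o_{p}$, leaving it in its part $P_{j}$
and keeping the value of $\OPT$ fixed. By (b), the two sides of \eqref{eq:lift}
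change by at most $5\epsilon\OPT$ in total. By (a), all points are now safe. Moved
points have $r_{p}=0$, so (c) and $\sum_{p}r_{p}\le\OPT$ still hold. It therefore
suffices to prove, for each nonempty part $P$ and each $y\in\mathbb{R}^{m}$, that
\begin{equation}\label{eq:one}
\min_{c\in B}\sum_{p\in P}\|p-c\|
\le\lambda\sum_{p\in P}\bigl(\|Gp-y\|+\epsilon r_{p}\bigr)+\epsilon\OPT/k.
\end{equation}

We first note that only short distances can shrink much. As $p$ and $q$ are safe,
\[
\|Gp-Gq\|\ge(1-\epsilon)\|p-o_{q}\|-(1+\epsilon)r_{q}\ge(1-\epsilon)\|p-q\|-2r_{q}.
\]
So if $\|Gp-Gq\|<(1-2\epsilon)\|p-q\|$, then $b_{pq}=1$ and
$\|p-q\|\le2r_{q}/\epsilon$, and by symmetry also $\|p-q\|\le2r_{p}/\epsilon$.
Thus every pair satisfies
\begin{equation}\label{eq:pair}
\|p-q\|^{2}\le\lambda\|Gp-Gq\|^{2}+4\epsilon^{-2}b_{pq}r_{p}r_{q}.
\end{equation}

From now on all sums are over $P$. Take any numbers
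$s_{p}>\|Gp-y\|+\epsilon r_{p}$, and set
\[
w_{p}=1/s_{p},\qquad W=\sum_{p}w_{p},\qquad c=\frac{1}{W}\sum_{p}w_{p}\,p\in B.
\]
The variance identity says that any points $x_{p}$ with weighted mean $\bar{x}$,
and any point $z$, satisfy
\[
\sum_{p}w_{p}\|x_{p}-z\|^{2}
=\frac{1}{2W}\sum_{p,q}w_{p}w_{q}\|x_{p}-x_{q}\|^{2}+W\|\bar{x}-z\|^{2}.
\]
Sum \eqref{eq:pair} with coefficients $w_{p}w_{q}/(2W)$, and use this identity on
both sides, to get
\begin{equation}\label{eq:var}
\sum_{p}w_{p}\|p-c\|^{2}\le\lambda\sum_{p}w_{p}\|Gp-y\|^{2}
+\frac{2}{\epsilon^{2}W}\sum_{p,q}w_{p}w_{q}b_{pq}r_{p}r_{q}.
\end{equation}
The first term on the right is at most $\lambda\sum_{p}s_{p}$. For the second,
Cauchy--Schwarz, the bound $w_{p}r_{p}\le1/\epsilon$ and (c) give
\[
\frac{1}{W}\sum_{p,q}w_{p}w_{q}b_{pq}r_{p}r_{q}
\le\Bigl(\sum_{p,q}w_{p}w_{q}b_{pq}r_{p}^{2}r_{q}^{2}\Bigr)^{1/2}
\le\frac{1}{\epsilon}\Bigl(\sum_{p,q}b_{pq}r_{p}r_{q}\Bigr)^{1/2}
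\le\frac{\epsilon^{3}\OPT}{k}.
\]
Since $2\|p-c\|\le s_{p}+w_{p}\|p-c\|^{2}$ and $\lambda\ge1$, inequality
\eqref{eq:var} yields $\sum_{p}\|p-c\|\le\lambda\sum_{p}s_{p}+\epsilon\OPT/k$.
Letting each $s_{p}$ decrease to $\|Gp-y\|+\epsilon r_{p}$ proves \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In step 1, the conclusions of Claim~\ref{clm:lift} hold except with probability
$1/(5k)$. Since $\mathbb{E}R^{2}=d$, we also have $R\le\sqrt{5kd}$ except with
probability $1/(5k)$.

In step 2, $G$ and $K$ do not depend on the data, and $K$ always contains $GB$. So
this step is $(\epsilon_{p}/2,0)$-private, even if $G$ is published. We have
$\Lambda=4R\sqrt{m}$. Except with probability $\beta=1/(5k)$, the inequalities of
Corollary~\ref{cor:low} hold with
\[
A=(k/\epsilon)^{O(\log(1/\epsilon)/\epsilon^{2})}\log^{4}n\cdot\sqrt{d}/\epsilon_{p}.
\]

Step 3 reads only $X'$ and so uses no privacy. Its output satisfies
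\begin{align*}
\cost(X,Y)&\le(1+\epsilon)\cost(X',Y)+A\le(1+\epsilon)\alpha\cost(X',GO)+A\\
&\le(1+\epsilon)^{2}\alpha\cost(X,GO)+3\alpha A.
\end{align*}
The two parts of Claim~\ref{clm:lift} now give
\begin{equation}\label{eq:minF}
\min_{B^{k}}F\le\lambda\cost(X,Y)+10\epsilon\OPT
\le(1+O(\epsilon))\alpha\OPT+12\alpha A.
\end{equation}

Step 4 is the noisy descent of \cite{BST14}, run with full subgradients. Start at
$0$, take $T=n^{2}$ projected subgradient steps, and return the average iterate.
To each subgradient add $\mathcal{N}(0,\sigma^{2}I_{kd})$ noise, where
$\sigma=8n\sqrt{\ln(1/\delta_{p})}/\epsilon_{p}$. Given $G$ and $Y$, each term of
$F$ is $1$-Lipschitz and depends on one data point, so the subgradient has
$\ell_{2}$ sensitivity $2$. Answering $T$ adaptive queries of this sensitivity
with this noise is $(\rho+2\sqrt{\rho\ln(1/\delta_{p})},\delta_{p})$-private for
$\rho=2T/\sigma^{2}$ \cite{BS16}. Thus step 4 is
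$(\epsilon_{p}/2,\delta_{p})$-private, and the whole algorithm is
$(\epsilon_{p},\delta_{p})$-private.

If descent starts within distance $r$ of a minimizer and uses unbiased
subgradients of second moment at most $V$, then step size $r/\sqrt{VT}$ gives
expected error at most $r\sqrt{V/T}$ \cite[Section 6.1]{Bub15}. Here $r=\sqrt{k}$
and $V=n^{2}+kd\sigma^{2}$. By Markov's inequality, except with probability
$1/(5k)$, the value of $F$ at the output exceeds its minimum by
$O(k^{2}\sqrt{d\log(1/\delta_{p})}/\epsilon_{p})$.

The $k$-median cost of the output is at most this value of $F$, so
\eqref{eq:minF} gives the stated bound. The failure probabilities total
$4/(5k)$.\footnote{If the given algorithm succeeds only with constant probability,
run it $O(\log(5k))$ times on $X'$ and keep the cheapest answer. This uses no
privacy and adds $1/(5k)$ to the failure probability.}
\end{proof}

\end{document}
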